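\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cI}{\mathrm{ci}}
\newcommand{\rci}{\mathrm{rci}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Stackelberg Set Games over All Safe Sets:\\ An Approximation Scheme in Any Dimension\\ under Euclidean Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Stackelberg set game for linear systems under additive
attacks, with a defender that may select any safe set and a signed
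invariance margin measured in the Euclidean norm. The system matrices,
the disturbance and attack sets, and the Euclidean aspect ratios of the
constraint sets are assumed bounded by $K$. The constraints are given by
linear or second order cone inequalities, and the disturbance and extreme
attack sets by vertices or ellipsoids, $M$ items in total. For fixed $K$
and $\varepsilon$, we compute the value of the game to within
$\varepsilon$, together with a nearly optimal safe set and feedback, in
deterministic time polynomial in $M$ and in the dimension. The benchmark
includes all nonlinear controllers, whether or not they observe the
attack realisation. The safe set is described by quadratic inequalities,
the feedback switches between affine laws, and the numbers of both are
bounded in terms of $K$, $M$ and $\varepsilon$ alone. In contrast, a safe
polytope with a fixed positive margin has exponentially many vertices in
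the dimension. Our bounds are doubly exponential in a power of
$K/\varepsilon$. We also show that the problem is NP-hard if the accuracy
is part of the input, or if the attack sets are given by inequalities.
\end{abstract}

\section{Introduction}

A constrained system can be kept safe indefinitely exactly when its
constraints contain a controlled invariant set
\cite{Bertsekas1972,Blanchini1999}. Athanasopoulos, Laverty, Provan and
Zhu \cite{Source} posed the choice of this set as a game. The defender
selects a polytope from a template, the attacker replies with a set of
admissible attacks, and the payoff is a signed invariance margin. They
solve the game by linear programmes indexed by the validity regions and
vertices of the template. This leaves open how large a margin is
achievable when no template is imposed, and whether it can be approached
at a cost that is not exponential in the dimension.

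Existing methods are typically either complete or scalable. Set
iterations \cite{Rungger2017} and universal templates \cite{Houska2026}
reach any accuracy, but operate on polytopes whose size grows rapidly
with the dimension; even verifying controlled invariance of a polytope
from its facets is coNP-complete \cite{Villanueva2026}. Invariant
ellipsoids \cite{Bertsekas1972,Abedor1996} and sets generated by
disturbance feedback \cite{Rakovic2007} scale well, but rest on linear
policies, which nonlinear ones can outperform under bounded disturbances
\cite{Stoorvogel1995}. Scenario trees \cite{Scokaert1998} are exact on a
finite horizon and require a list of disturbance vertices. Max-plus
methods and relaxed dynamic programming \cite{McEneaney2007,Lincoln2006}
avoid gridding when each step preserves a simple class of value
functions, such as the quadratics, which hard bounds on both players do
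not.

Our contribution is an \emph{approximation scheme for the game over all
safe sets}. If the data are bounded by $K$ in the Euclidean sense of
Assumption~\ref{ass:data}, the value is found to within $\varepsilon$ in
time $(2M)^\kappa$ times a fixed polynomial in the dimension and bit
length. Here $M$ counts constraints and generators of the disturbance and
attack sets, and $\kappa$ depends only on $K/\varepsilon$. No stability,
controllability, sparsity or low rank is assumed. The scheme also returns
a nearly optimal safe set, described by at most $(2M)^\kappa$ quadratic
inequalities, and a feedback with at most as many affine pieces. To our
knowledge, no such scheme was known even for one ellipsoidal state
constraint, input constraint and disturbance set. The constants are very
large, so this is a result on complexity and structure, and not yet a
practical algorithm.

The proof rests on three observations. First, an error $\varepsilon$ in
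the margin allows the horizon to be cut at a length that does not depend
on the dimension. Second, Maurey's sampling argument \cite{Pisier1981}
removes the moves of the defender, and leaves a maximisation that
involves boundedly many quadratic polynomials. This problem is still
nonconvex and high dimensional, since a positive margin gives the
attacker a full ball of perturbations. Third, such a maximisation can be
restricted to boundedly many \emph{affine functions of the state}
(Lemma~\ref{lem:affine}). Exact algorithms for $k$ quadratics in $m$
variables \cite{Barvinok1993,Grigoriev2005} take time polynomial in $m$
with a degree that grows with $k$, and do not provide these functions.
The proof of the lemma borrows the energy increment of weak regularity
\cite{Frieze1999}, the use of leading eigenspaces \cite{Arora2015}, and
the principle that quadratic maps have nearly convex range on well spread
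vectors \cite{Li2009,Barvinok2022}.

\section{Preliminaries and setting}

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, $\Ball$ for the unit ball, and $h_S$ for the support
function of $S$. Sums of sets are Minkowski sums. By $\poly(\cdot)$ we
mean a polynomial with absolute degree and coefficients.

As in \cite{Source}, the attacked system is
\begin{equation}
 x^+=Ax+Bu+w,\qquad w=c+Ed+\delta,
 \label{eq:system}
\end{equation}
with state $x\in\X\subset\R^n$, input $u\in U$, disturbance $d\in D$ and
attack $\delta\in\Delta(\rho)$. The attacker selects $\rho\in\mathcal R$,
possibly anew at each step, and the controller knows $\rho$. We set
$W(\rho):=c+ED+\Delta(\rho)$.

\begin{assumption}\label{ass:data}
For some integer $K\geq1$:

(i) $\X=\{\gamma_X\leq1\}$ and $U=\{\gamma_U\leq1\}$, where each of
$\gamma_X,\gamma_U$ is the maximum of $\|v\|$ and finitely many functions
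$f^\top v+\|Cv\|$ with $\|f\|+\|C\|\leq K$;

(ii) $\mathcal R$ is finite, and each of the sets $c+ED$ and
$\Delta(\rho)$ is nonempty, lies in $\frac K2\Ball$, and is given as the
convex hull of finitely many ellipsoids $g+G\Ball$, with $G=0$ allowed;

(iii) $\|A\|\leq K$ and $\|B\|\leq K$.
\end{assumption}

Let $M$ be the total number of functions in (i) and ellipsoids in (ii).
For statements on running time the data are rational, and $\ell$ bounds
the encoding length of each single matrix, vector or number supplied.

Part (i) covers halfspaces and ellipsoids, and places $\X$ and $U$
between $\Ball/K$ and $\Ball$. A box in $\R^n$ needs $K\geq\sqrt n$, so
in high dimension box limits must be accompanied by a cap on total energy
for $K$ to stay bounded, as in Section~\ref{sec:example}. The finiteness
of $\mathcal R$ reflects the reduction of \cite[Lemma~3.2]{Source}. Every
attack set considered there is contained in a convex Minkowski
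combination of finitely many extreme sets, and inputs that steer into a
convex target can be combined with the same weights. For a linear budget
split over $n$ channels, the nonzero extreme sets are $n$ segments.

For $S\subseteq\R^n$ let $S_\tau:=\{z:z+\tau\Ball\subseteq S\}$ if
$\tau\geq0$, and $S_\tau:=S+|\tau|\Ball$ if $\tau<0$.

\begin{definition}[Set game over all safe sets]\label{def:game}
Let $\nu\in\{\cI,\rci\}$. We write $S\to_\tau S'$ if, for all $x\in S$
and $\rho\in\mathcal R$,
\begin{align*}
 \forall w\in W(\rho)\ \exists u\in U:\ x^+\in S'_\tau
 &\qquad(\nu=\cI),\\
 \exists u\in U\ \forall w\in W(\rho):\ x^+\in S'_\tau
 &\qquad(\nu=\rci).
\end{align*}
A nonempty set $S\subseteq\X$ \emph{has margin} $\tau$ if $S\to_\tau S$.
The \emph{value} $V_\nu$ is the supremum of the margins of all such sets.
\end{definition}

For polytopes and $\tau\geq0$ this is the margin of \cite{Source} in the
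Euclidean norm. Hence $V_\nu$ bounds every nonnegative value attained by
a template inside $\X$. For $\tau<0$, \cite{Source} relaxes the facets of
the template, whereas we inflate by a ball. We fix $\nu$ and write $V$.
The set $\{0\}$ has margin $-K$, and $\X\subseteq\Ball$, so
$-K\leq V\leq1$.

Let $\Omega(\tau)$ be the closed convex hull of the union of all sets
with margin $\tau$. If nonempty, it has margin $\tau$ itself, because
inputs can be averaged and $U$ is compact. It is thus the maximal safe
set with that margin. For nonempty compact convex sets,
\[
 S_\tau=\{z:y^\top z\leq h_S(y)-\tau\ \text{ for all }\|y\|=1\}.
\]
For such sets, $r,r'\geq0$ and convex weights $\theta_i$, this gives
\begin{gather}
 S\subseteq S'+r\Ball\ \Longrightarrow\
 S_\tau+r'\Ball\subseteq S'_{\tau-r-r'},\label{eq:shift}\\
 S^i\to_{\tau_i}R^i\ \forall i\ \Longrightarrow\
 \textstyle\sum_i\theta_iS^i\to_{\sum_i\theta_i\tau_i}\sum_i\theta_iR^i,
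 \label{eq:mix}
\end{gather}
where \eqref{eq:mix} uses the input $\sum_i\theta_iu_i$.

\begin{definition}
A map is \emph{$J$-piecewise affine} if there are at most $J$ polynomials
of degree at most two, and at most $J$ affine maps, such that the signs
of the polynomials at a point determine which affine map gives the value
there.
\end{definition}

\section{Main result}

We pass to a finite horizon, express the value functions through
certificates of bounded size, and restrict these certificates to finitely
many affine functions of the state. Throughout, $1/\varepsilon\geq2$ is
an integer, $\tau\in[-2K,1]$, and
\[
 T:=20K/\varepsilon^2,\qquad \beta:=1/T,\qquad \eta:=\beta/8.
\]
A quantity is \emph{moderate} if it is at most
$\exp(\poly(K/\varepsilon))$. Moderate bounds involve neither $n$ nor
$M$, and are preserved under products of $O(T)$ factors.

Starting from $F_0:=\gamma_X$, define
\begin{align}
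 \hat F_t(z)&:=\begin{cases}
 \max_{e\in\Ball}F_t(z+\tau e),&\tau\geq0,\\
 \min_{e\in\Ball}F_t(z+\tau e),&\tau<0,\end{cases}\nonumber\\
 P_t(x,u,w)&:=\max\{\gamma_X(x),\gamma_U(u),\hat F_t(Ax+Bu+w)\},
 \nonumber\\
 F_{t+1}(x)&:=\begin{cases}
 \max_\rho\max_{w\in W(\rho)}\min_{u\in\Ball}P_t,&\nu=\cI,\\
 \max_\rho\min_{u\in\Ball}\max_{w\in W(\rho)}P_t,&\nu=\rci.
 \end{cases}\label{eq:bellman}
\end{align}
These functions are finite and convex. Since $F_1\geq F_0$, induction
gives $F_{t+1}\geq F_t$. Moreover,
$\{\hat F_t\leq a\}=\{F_t\leq a\}_\tau$ for every $a$.

\begin{proposition}[Finite horizon reduction]\label{prop:horizon}
(i) $F_t\leq1$ on $\Omega(\tau)$ for all $t$.
(ii) If $F_T(x)\leq1+\beta$, then $x/(1+\beta)\in\Omega(\tau-4K\beta)$.
(iii) If in addition $\Omega(\tau+\varepsilon/2)\neq\emptyset$, then
$x\in\Omega(\tau)+0.9\,\varepsilon\Ball$.
\end{proposition}

\begin{proof}
Part (i) follows by induction from $\Omega(\tau)\to_\tau\Omega(\tau)$.

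For (ii), let $S^t:=(1+\beta)^{-1}\{F_t\leq1+\beta\}$, $0\leq t\leq T$.
These are compact convex subsets of $\X$, and all contain $x/(1+\beta)$.
Divide the minimising inputs in \eqref{eq:bellman} by $1+\beta$. The
resulting inputs lie in $U$, and would steer $S^t$ into
$(S^{t-1})_{\tau/(1+\beta)}$ if $w$ were also divided by $1+\beta$. Since
$\|w\|\leq K$ and $\tau/(1+\beta)\geq\tau-\beta$, we obtain
$S^t\to_{\tau-2K\beta}S^{t-1}$. By \eqref{eq:mix},
\[
 S:=\frac1T\sum_{t=1}^TS^t\ \to_{\tau-2K\beta}\
 S':=\frac1T\sum_{t=0}^{T-1}S^t.
\]
On unit vectors $h_{S'}-h_S=(h_{S^0}-h_{S^T})/T\leq2\beta$. By
\eqref{eq:shift}, $S$ has margin $\tau-4K\beta$, and it contains
$x/(1+\beta)$.

For (iii), take $\bar x\in\Omega(\tau+\varepsilon/2)$ and
$\theta:=4K\beta/(4K\beta+\varepsilon/2)$. By \eqref{eq:mix}, the point
$(1-\theta)x/(1+\beta)+\theta\bar x$ lies in $\Omega(\tau)$. Its distance
from $x$ is at most
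$\beta+2\theta\leq18K\beta/\varepsilon=0.9\,\varepsilon$.
\end{proof}

We next remove the alternation of the players. A \emph{certificate} of
size $k$ and weight $L\geq1$ is a function
\begin{equation}
 \varphi(z,\xi)=p(\xi)^\top z+p_0(\xi)+\sum_{i=1}^k\pm\|p_i(\xi)\|,
 \quad\xi\in\Xi,
 \label{eq:certificate}
\end{equation}
where the signs are fixed, $\Xi$ is a product of at most $k$ unit balls,
and $p,p_0,\ldots,p_k$ are affine maps of norm at most $L$ on $\Xi$. A
finite family of certificates \emph{represents $f$ with error $\eta'$} if
\[
 f(z)-\eta'\leq\max_\varphi\max_{\xi\in\Xi}\varphi(z,\xi)\leq f(z)
 \quad\text{for all }z.
\]
By a \emph{value function} we mean one of $F_{T+1}$, $P_T$,
$\max_{w\in W(\rho)}P_T$, or the constant $\min_{x\in\Ball}F_T(x)$.

\begin{proposition}[Certificates of moderate size]\label{prop:cert}
Every value function is represented with error $\eta$ by an explicit
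family of at most $(2M)^{k'}$ certificates of size $k$ and weight $L$,
where $k,k',L$ are moderate integers.
\end{proposition}

\begin{proof}
We follow the recursion \eqref{eq:bellman}, using five rules.

(a) The function $f^\top z+\|Cz\|$ is represented exactly by
$(f+C^\top\xi)^\top z$, $\xi\in\Ball$, with weight $K$.

(b) A maximum of finitely many functions is represented by the union of
their families, with the largest of their errors.

(c) An affine substitution $z=Hz'+z_0$ preserves size and error, and
multiplies the weight by at most $1+\|H\|+\|z_0\|$.

(d) For $\max_{e\in\Ball}f(z,e)$, let $p_e$ be the part of $p$ that
multiplies $e$, and replace $p_e(\xi)^\top e$ by $+\|p_e(\xi)\|$. The size
grows by one, while weight and error are preserved.

(e) For $\min_{e\in\Ball}f(z,e)$, fix an integer $s$. For every $s$-tuple
$\varphi^1,\ldots,\varphi^s$ from the family, take the certificate
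\begin{equation}
 \frac1s\sum_{l=1}^s\varphi^l\bigl((z,0),\xi^l\bigr)
 -\Bigl\|\frac1s\sum_{l=1}^sp_e^l(\xi^l)\Bigr\|.
 \label{eq:average}
\end{equation}
The size changes from $k$ to $sk+1$ and the weight is preserved. We claim
that the error grows by at most $L/\sqrt s$.

Let $\bar f$ be the function that the old family represents exactly.
Expression \eqref{eq:average} is the minimum over $e\in\Ball$ of an
average of minorants of $\bar f$, so it is at most $\min_e\bar f(z,e)$.
Conversely, fix $z$ and consider the compact set of all pairs
$(a,\pi)=(\varphi((z,0),\xi),p_e(\xi))$. By the minimax theorem,
$\min_e\bar f(z,e)=\mathbb Ea-\|\mathbb E\pi\|$ for some finitely
supported distribution on this set. The means $\bar a,\bar\pi$ of $s$
independent samples satisfy $\mathbb E\bar a=\mathbb Ea$ and
$\mathbb E\|\bar\pi-\mathbb E\pi\|\leq L/\sqrt s$. Hence some sample has
$\bar a-\|\bar\pi\|\geq\min_e\bar f(z,e)-L/\sqrt s$, as claimed.

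A convex function attains its maximum over $W(\rho)$ on a sum of two of
the given ellipsoids. That maximum is therefore handled by (c), (d) and
a union of at most $M^2$ families. Each step of \eqref{eq:bellman} thus
nests a bounded number of rules, with $\|H\|,\|z_0\|=O(K)$ in (c). All
weights are bounded by a moderate $L$, which does not depend on $s$. At
most $2T+2$ minimisations are nested, so
$s:=((2T+2)L/\eta)^2$ gives error $\eta$. The size is $s^{O(T)}$, which
is moderate. Finally, (b) multiplies the number of certificates by at
most $3M^2$ and (e) raises it to the power $s$, so $k'=s^{O(T)}$ as well.
\end{proof}

The variable $\xi$ in \eqref{eq:certificate} still has high dimension,
and $\varphi$ is not concave in it. However, $\xi$ enters only through a
moderate number of quadratic polynomials. The following lemma is the
central step. Its list does not approximate the ball, which would take
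exponentially many points, but only the values of these polynomials.

\begin{lemma}[Finitely many affine responses]\label{lem:affine}
Let $0<\vartheta\leq1$ and
\[
 q_i(z,\xi)=\xi^\top Q_i\xi+y_i(z)^\top\xi,\qquad i=1,\ldots,k,
\]
where $\xi\in\R^m$, each $Q_i$ is symmetric with $\|Q_i\|\leq1$, and each
$y_i$ is affine. There is a list of at most
$J=\exp(\poly(k/\vartheta))$ affine maps $\xi_j(z)$ with the following
property. Whenever $\|\xi\|\leq1$ and $\max_i\|y_i(z)\|\leq1$, some $j$
satisfies
\[
 |q_i(z,\xi_j(z))-q_i(z,\xi)|\leq\vartheta,\qquad i=1,\ldots,k.
\]
For rational data, the list is computed deterministically in time $J$
times a fixed polynomial in the encoding length.
\end{lemma}

\begin{proof}
Let $r:=\lceil12\sqrt k/\vartheta\rceil^2$, and suppose first that
$m\geq r$.

\emph{Step 1: leading directions.} Let $\Lambda$ be the set of
$\lambda\in\R^k$ with $\|\lambda\|_1\leq1$ whose entries are multiples of
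$1/(kr)$. Every point of the $\ell_1$ unit ball is within $\ell_1$
distance $1/r$ of $\Lambda$, and $|\Lambda|\leq(3kr)^k$. For
$\lambda\in\Lambda$, choose an orthonormal basis
$b_{\lambda,1},\ldots,b_{\lambda,m}$ in which the off-diagonal part of
$Q_\lambda:=\sum_i\lambda_iQ_i$ has norm at most $1/r$. Order it so that
the diagonal entries $\mu_{\lambda,l}\in[-1,1]$ are nonincreasing in $l$.
Define
\begin{align*}
 \mathcal C&:=\{b_{\lambda,l}:\lambda\in\Lambda,\ l\leq r\},\\
 a_\lambda&:=\Bigl(\frac1r\sum_{l\leq r}
 b_{\lambda,l}^\top Q_ib_{\lambda,l}\Bigr)_{i\leq k}\in[-1,1]^k.
\end{align*}
Then $\lambda^\top a_\lambda\geq\mu_{\lambda,r}$.

\emph{Step 2: the structured part.} Fix $z$ and $\xi$ as in the
statement. We maintain a decomposition $\xi=v+\zeta$, starting from
$v=0$. Put $g_i:=2Q_iv+y_i(z)$. The \emph{test vectors} are $\pm b$ for
$b\in\mathcal C$ and $\pm g_i/5$ for $i\leq k$. As long as
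$\|\zeta\|\leq1$, we have $\|v\|\leq2$, so all test vectors have norm at
most one. If a test vector $b$ has $b^\top\zeta>1/r$, replace $v$ by
$v+b/r$ and $\zeta$ by $\zeta-b/r$. This lowers $\|\zeta\|^2$ by more
than $1/r^2$. After at most $r^2$ updates we therefore have
$\|\zeta\|\leq1$ and
\begin{equation}
 |b^\top\zeta|\leq1/r\ \ (b\in\mathcal C),\qquad
 |g_i^\top\zeta|\leq5/r\ \ (i\leq k).
 \label{eq:stop}
\end{equation}
Record the sign and the name ($b$ or $i$) of each update. For a fixed
record, the resulting $v$ is an affine function of $z$ that does not
involve $\xi$.

\emph{Step 3: the remainder.} Let $a:=(\zeta^\top Q_i\zeta)_{i\leq k}$.
For $\lambda\in\Lambda$, \eqref{eq:stop} yields
\begin{align*}
 \lambda^\top a&\leq\sum_{l\leq m}\mu_{\lambda,l}
 (b_{\lambda,l}^\top\zeta)^2+\frac1r\\
 &\leq\mu_{\lambda,r}\|\zeta\|^2+\frac{2r}{r^2}+\frac1r
 \leq\|\zeta\|^2\lambda^\top a_\lambda+\frac3r.
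\end{align*}
Since $\|a-\|\zeta\|^2a_\lambda\|_\infty\leq2$, every $\lambda'$ with
$\|\lambda'\|_1\leq1$ admits $\lambda\in\Lambda$ with
$\lambda'^\top(a-\|\zeta\|^2a_\lambda)\leq5/r$. By the minimax theorem
there are convex weights $\pi_\lambda$ such that
$\bar a:=\sum_\lambda\pi_\lambda a_\lambda$ satisfies
\begin{equation}
 \bigl\|a-\|\zeta\|^2\bar a\bigr\|_\infty\leq5/r.
 \label{eq:hull}
\end{equation}

\emph{Step 4: replacing the remainder.} Let $b=\pm b_{\lambda,l}$ be
random, with $\lambda$ drawn from $\pi$, and with $l\leq r$ and the sign
uniform and independent. Then $\mathbb E\,b^\top Q_ib=\bar a_i$ and, by
orthonormality, $\mathbb E\,bb^\top\preceq I/r$. Take independent copies
$b^1,\ldots,b^r$ and set $\chi:=r^{-1/2}\sum_lb^l$. We have
\[
 \chi^\top Q_i\chi-\bar a_i
 =\frac1r\sum_l\bigl(b^{l\top}Q_ib^l-\bar a_i\bigr)
 +\frac2r\sum_{l<l'}b^{l\top}Q_ib^{l'}.
\]
By independence and sign symmetry, all summands are centred and
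uncorrelated. Those in the first sum have variance at most $1$, and those
in the second at most $1/r$. Hence
$\mathbb E(\chi^\top Q_i\chi-\bar a_i)^2\leq3/r$. Also
$\mathbb E(g_i^\top\chi)^2\leq25/r$. Summing over $i$, we find a
realisation with
\begin{equation}
 |\chi^\top Q_i\chi-\bar a_i|,\ |g_i^\top\chi|\leq\sqrt{28k/r}
 \quad\text{for all }i.
 \label{eq:sample}
\end{equation}
Round $\|\zeta\|$ down to a multiple $\theta$ of $1/r$, so that
$|\theta^2-\|\zeta\|^2|\leq2/r$. For any $\zeta'$,
\[
 q_i(z,v+\zeta')=q_i(z,v)+g_i^\top\zeta'+\zeta'^\top Q_i\zeta'.
\]
Comparing $\zeta'=\theta\chi$ with $\zeta'=\zeta$ by
\eqref{eq:stop}--\eqref{eq:sample} gives
\[
 |q_i(z,v+\theta\chi)-q_i(z,\xi)|
 \leq\frac{12}r+2\sqrt{\frac{28k}r}\leq\vartheta.
\]

\emph{Step 5: the list.} List the maps $z\mapsto v(z)+\theta\chi$ for all
records of length at most $r^2$, all $\theta\in\{0,1/r,\ldots,1\}$, and
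all choices of $r$ signed vectors from $\mathcal C$. Their number is at
most
\[
 (2|\mathcal C|+2k+1)^{r^2}(r+1)(2|\mathcal C|)^r
 \leq\exp(\poly(k/\vartheta)).
\]
If $m<r$, run Step~2 with the standard basis as $\mathcal C$. Then
$\|\zeta\|^2\leq1/r$, and $\theta=0$ gives an error of at most
$6/r\leq\vartheta$.

The bases in Step~1 are found by Jacobi's method. While the off-diagonal
part has Frobenius norm above $1/r$, its largest entry exceeds $1/(mr)$
in modulus. A rational plane rotation with $O(\log(mr))$ bits at least
halves this entry, and so multiplies the squared norm by at most
$1-1/m^2$. Thus $O(m^2\log(mr))$ rotations suffice. As $r$ is a square,
the whole list is rational.
\end{proof}

\begin{proposition}[Piecewise affine oracle]\label{prop:oracle}
Let $f$ be a value function and $R$ a moderate integer. There is a
moderate $\kappa_0$ and a $(2M)^{\kappa_0}$-piecewise affine map
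$z\mapsto(\tilde f(z),\tilde p(z))$ on $R\Ball$ such that
$\|\tilde p(z)\|\leq L$ and, for all $z'$,
\begin{equation}
 \tilde f(z)\geq f(z)-2\eta,\quad
 f(z')\geq\tilde f(z)+\tilde p(z)^\top(z'-z).
 \label{eq:oracle}
\end{equation}
It is constructed and evaluated in time $(2M)^{\kappa_0}\poly(\ell)$.
\end{proposition}

\begin{proof}
Take the family of Proposition~\ref{prop:cert} and set
$\eta_0:=\eta/(3L(R+k+1))$. For each certificate, consider the polynomial
$p(\xi)^\top z+p_0(\xi)$, the polynomials $\|p_i(\xi)\|^2$, and the
squared norms of the blocks of $\xi$. Their coefficients in $\xi$ have
moderate norm for $z\in R\Ball$, and $\Xi\subseteq k\Ball$. After
dropping terms free of $\xi$ and rescaling by moderate factors,
Lemma~\ref{lem:affine} gives a list of maps $\xi_j$ that reproduces these
polynomials to within $\eta_0^2$. The logarithm of its length is
moderate.

Given $z$, keep the pairs $(\varphi,j)$ with $\xi_j(z)\in\Xi$. For each,
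evaluate $\varphi(z,\xi_j(z))$, rounding $p^\top z+p_0$ and each of the
$k$ signed norms down to a multiple of $\eta_0$. Let $\tilde f(z)$ be the
largest result, and let $\tilde p(z):=p(\xi_j(z))$ for the first pair
that attains it. Since $\varphi(\cdot,\xi)$ is an affine minorant of $f$
for each $\xi\in\Xi$, the second inequality in \eqref{eq:oracle} holds.

For the first, choose $\varphi$ and $\xi\in\Xi$ with
$\varphi(z,\xi)\geq f(z)-\eta$. As $\Xi$ is symmetric, passing to
$(1-\eta_0)\xi$ changes each affine map in \eqref{eq:certificate} by at
most $\eta_0L$, and so changes $\varphi$ by at most $\eta/3$. The blocks
now have squared norm at most $1-\eta_0$. The response $\xi_j(z)$ that
matches $(1-\eta_0)\xi$ therefore lies in $\Xi$, so at least one pair is
kept. Passing to this response changes each of the $k+1$ terms by at most
$\eta_0$, and so does rounding. The total loss is at most $\eta$, as
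required.

The test $\xi_j(z)\in\Xi$ consists of at most $k$ quadratic inequalities
in $z$. Each rounded term has moderate magnitude, so its value is decided
by a moderate number of such inequalities. This proves the bound on the
number of pieces. The dimension of $\xi$ is at most $k\ell$, and each
certificate arises from the data by a moderate number of matrix sums and
products. The running time now follows from Lemma~\ref{lem:affine}.
\end{proof}

We can now solve the complete game.

\begin{theorem}[Approximate solution in any dimension]\label{thm:main}
Let Assumption~\ref{ass:data} hold, let $\nu\in\{\cI,\rci\}$, and let
$1/\varepsilon\geq2$ be an integer. There is
$\kappa\leq\exp(\poly(K/\varepsilon))$ such that the following are
computed deterministically in time $(2M)^\kappa\poly(\ell)$.

(i) A number $\hat V$ with $|\hat V-V_\nu|\leq\varepsilon$.

(ii) For any given $\tau\in[-2K,V_\nu-\varepsilon]$, a set $S$ with
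\begin{equation}
 \Omega(\tau)\subseteq S\subseteq
 \X\cap\bigl(\Omega(\tau)+\varepsilon\Ball\bigr),
 \label{eq:sandwich}
\end{equation}
and a feedback of pattern $\nu$, with values in $U$, such that
\[
 x^+\in\Omega(\tau)_{\tau-\varepsilon}\subseteq S_{\tau-\varepsilon}
 \quad\forall x\in S,\ \rho\in\mathcal R,\ w\in W(\rho).
\]
The indicator of $S$ and, for each $\rho$, the feedback are
$(2M)^\kappa$-piecewise affine, and are evaluated within the same time
bound.

In particular, $\tau=\hat V-2\varepsilon$ gives a safe set with margin at
least $V_\nu-4\varepsilon$.
\end{theorem}

\begin{proof}
(i) For each multiple $\tau$ of $\varepsilon$ in $[-K,1]$, apply
Proposition~\ref{prop:oracle} to the constant $\min_{x\in\Ball}F_T(x)$,
and accept $\tau$ if the estimate is at most one. By \eqref{eq:oracle}
and Proposition~\ref{prop:horizon}, $\tau$ is accepted if
$\Omega(\tau)\neq\emptyset$, while acceptance implies
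$\Omega(\tau-4K\beta)\neq\emptyset$. In particular $-K$ is accepted. The
largest accepted value $\hat V$ satisfies
$\hat V-4K\beta\leq V\leq\hat V+\varepsilon$, and $4K\beta<\varepsilon$.

(ii) Let $\tilde F$ be the estimate of $F_{T+1}$ on $\Ball$, and define
\[
 S:=\{x\in\X:\tilde F(x)\leq1\}.
\]
Since $\tilde F\leq F_{T+1}$, we have $\Omega(\tau)\subseteq S$. On $S$
we have $F_T\leq F_{T+1}\leq1+2\eta$. As $\tau+\varepsilon/2<V$,
Proposition~\ref{prop:horizon}(iii) gives \eqref{eq:sandwich}. Each
constraint of $\X$ is decided by two polynomials of degree at most two,
so the indicator of $S$ has the stated form.

For $x\in S$, let $\psi(u):=P_T(x,u,w)$ if $\nu=\cI$, and
$\psi(u):=\max_{w\in W(\rho)}P_T(x,u,w)$ if $\nu=\rci$. By
\eqref{eq:bellman}, some $u^\star\in\Ball$ has
$\psi(u^\star)\leq1+2\eta$. With $\alpha:=\eta/L^2$ and
$s':=L^2/\eta^2$, run
\[
 u_0=0,\quad u_{l+1}=u_l-\alpha\pi_l,\quad
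 \bar u:=\frac1{s'}\sum_{l<s'}u_l,
\]
where $\pi_l$ is the $u$ component of the oracle slope at $(x,u_l,w)$, or
at $(x,u_l)$ if $\nu=\rci$. The iterates satisfy $\|u_l\|\leq L/\eta$, so
a moderate radius $R$ suffices. By \eqref{eq:oracle},
$\pi_l^\top(u_l-u^\star)\geq\psi(u_l)-2\eta-\psi(u^\star)$. Summing the
inequalities
\[
 \|u_{l+1}-u^\star\|^2\leq\|u_l-u^\star\|^2
 -2\alpha\pi_l^\top(u_l-u^\star)+\alpha^2L^2
\]
and using convexity of $\psi$, we obtain
\[
 \psi(\bar u)\leq\psi(u^\star)+2\eta+\frac1{2\alpha s'}
 +\frac{\alpha L^2}2\leq1+5\eta\leq1+\beta.
\]
The feedback is $u:=\bar u/(1+\beta)$. Since
$\gamma_U(\bar u)\leq1+\beta$, it lies in $U$ and
$\|u-\bar u\|\leq\beta$. Hence
\[
 x^+\in\{F_T\leq1+\beta\}_\tau+K\beta\Ball.
\]
By Proposition~\ref{prop:horizon}(iii), \eqref{eq:shift} and
$K\beta\leq0.1\,\varepsilon$, this set lies in
$\Omega(\tau)_{\tau-\varepsilon}$.

Finally, let the oracle be $J$-piecewise affine, $J\geq2$. The pair
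formed by $u_l$ and the sum of the earlier iterates is one of at most
$J^l$ affine functions of $x$, or of $(x,w)$ if $\nu=\cI$. Substituting
these functions into the sign tests of the oracle gives polynomials of
degree at most two. The feedback is therefore $J^{s'+1}$-piecewise
affine. Since $s'$ is moderate, so is $\kappa$.
\end{proof}

If $\tau\geq\varepsilon$, the set $S$ is exactly invariant, and no
constraint is relaxed. It need not be convex, but its convex hull also
has margin $\tau-\varepsilon$ and satisfies \eqref{eq:sandwich}.

\begin{corollary}[Ellipsoidal constraints and attacks]
Let $\X$ and $U$ be unit balls, as is the case for any centred full
dimensional ellipsoids in suitable coordinates. Let the disturbance and
attack sets be single ellipsoids in $\frac K2\Ball$, and let
$\|A\|,\|B\|\leq K$. Then the margin $V_\nu-4\varepsilon$ is attained by
a set and a feedback described by at most $J(K,\varepsilon)$ quadratic
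inequalities and affine laws each, in every dimension. For rational data
they are found in time $J(K,\varepsilon)\poly(\ell)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $M=4$.
\end{proof}

\begin{remark}[Size of polytopic certificates]\label{rem:vertices}
A polytope $S\subseteq\Ball$ with margin $\tau>0$ contains a ball of
radius $\tau$, so $h_S\geq\tau$ on at least half of the unit sphere. A
vertex $v$ satisfies $v^\top y\geq\tau$ on a fraction at most
$e^{-n\tau^2/2}$ of the sphere \cite[Lemma~2.2]{Ball1997}. Hence $S$ has
at least $\frac12e^{n\tau^2/2}$ vertices. Under
Assumption~\ref{ass:data}, vertex certificates for a fixed positive
margin are thus exponentially large for every template.
\end{remark}

\section{Attack recovery and limits of computation}

\subsection{Recovery of open loop attacks}

A negative value for one template does not show that the system can be
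attacked successfully. A negative $V_\nu$ does, and the attacker then
needs neither measurements nor many attack signals.

\begin{proposition}[A short list of attacks]
Under Assumption~\ref{ass:data}, if $V_\nu\leq-\varepsilon$, there is a
list of at most $\exp(\poly(K/\varepsilon))$ sequences
$(\rho_t,w_t)_{t<T}$, $w_t\in W(\rho_t)$, with the following property.
For every initial state and every causal controller of pattern $\nu$,
possibly with memory, some sequence in the list causes a constraint
violation by time $T$.
\end{proposition}

\begin{proof}
Take $\tau=0$. Since $\Omega(-4K\beta)=\emptyset$,
Proposition~\ref{prop:horizon}(ii) gives $\min_{x\in\Ball}F_T>1+\beta$.
By Proposition~\ref{prop:cert}, some pair $(\varphi,\xi)$ for this
constant has value above one.

Read \eqref{eq:bellman} as a game whose payoff is the largest value of
$\gamma_X$ or $\gamma_U$ encountered. The defender makes the minimising
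moves, including the choice of the initial state. To each pair
$(\varphi,\xi)$ built by rules (a)--(e) we attach a random sequence of
the remaining attacker moves. It is independent of $z$ and of the
defender, and its expected payoff is at least $\varphi(z,\xi)$ against
every defender.

For (a), any fixed continuation will do. For (b), follow the branch from
which $\varphi$ came, and for (c) change nothing. For (d), play a fixed
$e\in\Ball$ that maximises $p_e(\xi)^\top e$. For (e), draw $l$ uniformly
and continue as for $(\varphi^l,\xi^l)$. The move of the defender
precedes that continuation and is therefore independent of $l$, so the
expected payoff is at least \eqref{eq:average}.

Only (e) increases the number of sequences, by a factor $s$, so there are
at most $s^{T+1}$. A controller that met the constraints on all of them
would move within $\Ball$ and have expected payoff at most one, a
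contradiction.
\end{proof}

\subsection{Dependence on the accuracy and on the attack description}

We use the following gap problem. Given a cubic graph on $N$ vertices and
a rational $t\geq\sqrt{N/2}$, decide whether its maximum cut is at most
$t^2$ or at least $(1+c_0)^2t^2$. For some absolute $c_0>0$ this is
NP-hard, since maximum cut is APX-hard on cubic graphs
\cite{Papadimitriou1991,Alimonti2000}. Those reductions have linear size.
The problem therefore needs time $2^{\Omega(N)}$ under the gap
exponential time hypothesis for sparse 3SAT (Gap-ETH)
\cite{Dinur2016,Manurangsi2017}.

\begin{proposition}[Lower bounds]\label{prop:hard}
Consider approximating $V_\nu$ to within $\varepsilon$, for $K=4$ and
either pattern.

(i) If attack sets are given by inequalities instead of generators, the
problem is NP-hard for some fixed $\varepsilon$.

(ii) For $M\leq6$, no algorithm runs in time polynomial in $\ell$ and
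$1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.

(iii) Under Gap-ETH, no algorithm runs in time
$f(\varepsilon)M^{o(1/\varepsilon)}\poly(\ell)$, for any function $f$.
\end{proposition}

\begin{proof}
Let $1\leq T'\leq N$, $m:=\lceil N/T'\rceil$ and $n:=T'm\leq2N$. Pad the
graph to $n$ vertices with isolated ones. Let $A$ shift $T'$ blocks of
length $m$, discarding the last, and let $B=0$, $U=[-1,1]$ and
$c+ED=\{0\}$. The single attack set is the cube $[-\alpha,\alpha]^m$ in
the first block, where $\alpha:=1/\lceil\sqrt n\rceil$. Let
$\gamma_X(x):=\max\{\|x\|,\|Cx\|\}$, where $C$ is the signed incidence
matrix divided by $2\alpha t$. The incidence matrix has norm at most
$\sqrt6$ and $1/\alpha\leq2\sqrt N$, so $\|C\|\leq\sqrt{12}<4$. For
$\sigma\in\{-1,1\}^n$ we have
$\|C\alpha\sigma\|=\sqrt{\operatorname{cut}(\sigma)}/t$.

If the maximum cut is at most $t^2$, the cube $[-\alpha,\alpha]^n$ lies
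in $\X$ and is invariant, so $V_\nu\geq0$. In the other case, let $S$
have margin $-\omega$ with $\omega\geq0$, and let $\sigma$ be a maximum
cut. The attacker writes $\alpha\sigma$ into the state in $T'$ steps, and
after each step a correction of norm at most $\omega$ returns the state
to $S$. Since $\|A\|\leq1$ and $A^{T'}=0$, the set $S$ contains a point
within $T'\omega$ of $\alpha\sigma$. Thus $1\geq1+c_0-4T'\omega$, and
$V_\nu\leq-c_0/(4T')$.

Accuracy $\varepsilon=c_0/(10T')$ therefore decides the gap problem. Take
$T'=1$ for (i) and $T'=N$ for (ii). For (iii), list the vertices of the
attack cube, so that $M=2^m+4$, and let $T'$ be a large constant. The
running time is then $O(2^{c_1N})$ with $c_1>0$ as small as we wish,
contradicting Gap-ETH.
\end{proof}

Under Gap-ETH, the exponent of $M$ in Theorem~\ref{thm:main} thus cannot
be $o(1/\varepsilon)$. Our exponent is exponential in a power of
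$K/\varepsilon$, and we do not know whether a polynomial one is possible.

\section{Illustration: frequency regulation in many areas}
\label{sec:example}

\subsection{Model and set descriptions}

Take $N$ copies of the two-state frequency model $(A_0,B_0,E_0)$ of
\cite{Source}. There $\|A_0\|<1.2$, the singular values of $B_0$ lie in
$(0.58,1.5)$, and $E_0=(-0.2403,0.0208)^\top$. Let
\[
 A=I_N\otimes A_0+A_c,\quad B=I_N\otimes B_0,\quad E=I_N\otimes E_0,
\]
with $c=0$ and any coupling satisfying $\|A_c\|\leq0.2$. We keep the
limits $\|x\|_\infty,\|u\|_\infty\leq1$, add the energy caps
$\|x\|,\|u\|\leq2$, and bound the load by $\|d\|\leq1$. The attacker
shares one budget among all $2N$ channels,
$\sum_i(\alpha_{i1}+2\alpha_{i2})\leq\Gamma$, where $\alpha_{ij}\geq0$
bounds the injection into state $j$ of area $i$, and $\Gamma\leq2$. For
$N=1$ and $A_c=0$ the caps are inactive and the original example is
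recovered.

\subsection{Consequences}

After halving $x$, $u$ and $w$, Assumption~\ref{ass:data} holds with
$K=2$ for every $N$. There are $4N+2$ constraint functions, one load
ellipsoid and $2N$ attack segments, so $M=6N+3$.

The value does not vanish as $N$ grows. Let $\Gamma=0.1$ and use the
original units. On the ball of radius $0.4$ the input $u=-B^{-1}Ax$ is
admissible and gives $\|x^+\|\leq0.35$. On the other hand, under the
robust pattern a translate of each $W(\rho)$, enlarged by the margin,
must fit within the frequency limits. Hence
\[
 0.05\leq V_{\rci}\leq1-0.2403-0.1<0.66
\]
for all $N$. Theorem~\ref{thm:main} narrows this interval to any fixed
width, and supplies a nearly optimal controller, in time polynomial in
$N$ and in the bit length of $A_c$. By Remark~\ref{rem:vertices}, a
polytope that certifies even the lower bound has exponentially many
vertices in $N$.

\end{document}
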